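# Sporadicity in Decentralized Federated Learning: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Sporadic Federated Learning (`DSpodFL`) lets devices skip gradient steps and model exchanges at random. Its main theorem bounds the average model error and the consensus error by a geometrically decaying term plus a finite gap. The original argument uses six lemmas and an eigenvalue computation. We show that the theorem is false as printed, and we derive a corrected theorem from one scalar inequality. The corrected bound is the printed one, with the same constants, multiplied by a matrix with unit diagonal and off-diagonal entries of the order of the step size. A two-device example shows that a correction of this order is necessary.

## 1 Introduction

In decentralized federated learning, devices minimize a common objective by combining local stochastic gradient descent (SGD) with averaging among neighbors. The paper *Sporadicity in Decentralized Federated Learning: Theory and Algorithm*, cited here as [S], allows both operations to occur at random times. Its Theorem 4.1 claims geometric convergence to a neighborhood of the optimum for a constant step size $\alpha$. The same vector inequality appears in the later version of Zehtabi et al. (2025).

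The argument in [S] places the two errors in a linear recursion with a $2\times2$ matrix $\mathbf\Phi$ and then estimates the spectral radius $\rho(\mathbf\Phi)$. Its last step uses $\mathbf\Phi\nu\le\rho(\mathbf\Phi)\nu$, which fails for general nonnegative vectors $\nu$. The conclusion fails too, so **the literal statement cannot be proved**. We prove it with the correction that it needs. Our contributions are as follows.

- We give a short proof based on one inequality (Lemma 4.1). Its only outside ingredient is the co-coercivity of gradients. It computes no eigenvalues, fixed points or stationary distributions.

- We obtain the corrected theorem with the constants of [S], for every step size allowed by [S], in every case where the printed bound is meaningful (Theorem 4.1). Our rate is explicit and at most $\rho(\mathbf\Phi)$. The lemma also covers arbitrarily small SGD probabilities (Corollary 4.1).

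- We determine which printed inequalities hold without correction. The limiting consensus bound does (Proposition 4.1), and the other three do not (Section 5).

| Paper | Device-dependent SGD probabilities | Main steps of the proof |
|---|:---:|---|
| Koloskova et al. (2020) | | descent lemma, consensus recursion, summation over time |
| Larsson & Michelusi (2025) | | contraction, fixed point, distance from fixed point to optimum |
| [S] | ✓ | six lemmas, matrix recursion, eigenvalue computation |
| **This paper** | ✓ | one scalar recursion |

*Table 1: Structure of the closest convergence proofs.*

## 2 Related Work

**Sporadic SGDs and aggregations.** Zhao & Sayed (2013) prove mean-square stability for diffusion with random step sizes and random links. Rizk et al. (2024) show that unequal participation moves the limit to the minimizer of a reweighted objective. This explains why the gap below has a term that need not vanish with $\alpha$. For the theorem considered here, the only earlier arguments we know are those of [S] and Zehtabi et al. (2025).

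**Contraction arguments.** Larsson & Michelusi (2025) give an accessible analysis of decentralized gradient descent that includes noise and random topologies. Versini et al. (2026) treat decentralized SGD as a Markov chain. These approaches first establish convergence to a limiting object and then estimate its distance from the optimum. We compare the iterates with the optimum directly.

**Lyapunov arguments.** Adding the two errors with a weight is a known idea, as is cancelling gradient terms against the descent term. Koloskova et al. (2020) use such a cancellation, and Vogels et al. (2022) use a weighted norm for identically distributed data. Alghunaim (2026) and Alghunaim et al. (2026) give one-step Lyapunov recursions for gradient tracking, and the former applies co-coercivity at the local iterates. We use these ideas, together with the splitting of the consensus term in [S].

Two choices adapt them to the present theorem. We keep the SGD indicators inside the descent term, so a skipped step is not treated as a gradient error. We also let the weight range on both sides of one, so the same inequality gives both rows of the bound.

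## 3 Methodology

### 3.1 Decentralized FL with Sporadicity

There are $m\ge2$ devices with objectives $F_i:\mathbb R^n\to\mathbb R$, and $\theta^\star$ minimizes $F=\frac1m\sum_iF_i$. From a deterministic start, `DSpodFL` performs

$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_j r_{ij}\hat v_{ij}^{(k)}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)-\alpha v_i^{(k)}\big(\nabla F_i(\theta_i^{(k)})+\epsilon_i^{(k)}\big).$$

Here $r_{ij}$ are mixing weights and $\epsilon_i^{(k)}$ is gradient noise. The indicators $v_i^{(k)},\hat v_{ij}^{(k)}\in\{0,1\}$ have constant means $d_i,b_{ij}\in(0,1]$. We write $d_{\min}$ and $d_{\max}$ for the extreme values of $d_i$.

### 3.2 Matrix Form of Model Updates

Stack the models, gradients and noises as the rows of $\mathbf\Theta^{(k)}$, $\nabla^{(k)}$ and $\mathbf E^{(k)}$. With $\mathbf V^{(k)}=\operatorname{diag}(v_i^{(k)})$ and the random mixing matrix $\mathbf P^{(k)}$, the update is

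$$\mathbf\Theta^{(k+1)}=\mathbf P^{(k)}\mathbf\Theta^{(k)}-\alpha\mathbf V^{(k)}\big(\nabla^{(k)}+\mathbf E^{(k)}\big).\tag{1}$$

Let $\bar\theta^{(k)}$ be the average model and let $\mathbf J=\frac1m\mathbf 1\mathbf 1^T$. The two errors are

$$x_k=\mathbb E\|\bar\theta^{(k)}-\theta^\star\|^2,\qquad y_k=\mathbb E\|\mathbf\Theta^{(k)}-\mathbf 1\bar\theta^{(k)}\|^2,\qquad \nu^{(k)}=(x_k,y_k)^T.$$

## 4 Convergence Analysis

### 4.1 Assumptions

We use the assumptions of [S], with the conditioning written out as it is used there (see its footnote 2 and Appendices E, F, H and I). Let $\mathcal F_k$ be the history before iteration $k$.

**Assumption 4.1 (Objectives)** *Each $F_i$ is $\beta$-smooth and $\mu$-strongly convex, and $\|\nabla F(\theta)-\nabla F_i(\theta)\|\le\delta+\zeta\|\theta-\theta^\star\|$ for all $\theta$.*

**Assumption 4.2 (Indicators and noise)** *We have $\mathbb E[v_i^{(k)}\mid\mathcal F_k]=d_i$ and $\mathbb E[v_i^{(k)}\|\epsilon_i^{(k)}\|^2]\le d_i\sigma^2$. Given $\mathcal F_k$ and the indicators of iteration $k$, the noises $\epsilon_i^{(k)}$ are centered and pairwise uncorrelated.*

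**Assumption 4.3 (Mixing)** *Each $\mathbf P^{(k)}$ is symmetric and doubly stochastic. The matrix $\mathbb E[(\mathbf P^{(k)})^2\mid\mathcal F_k]-\mathbf J$ is constant and has spectral radius $\tilde\rho<1$.*

The main proof uses the gradient diversity bound only at $\theta^\star$. It needs no independence among the indicators of one iteration.

### 4.2 Main Results

Put

$$t=\mu\alpha,\quad g=1-\tilde\rho,\quad K=\frac{1+\tilde\rho}{g},\quad \Delta=d_{\max}-d_{\min},\quad \tau=\frac{\alpha\beta d_{\max}}{g},\quad \xi=\frac{2\alpha}{\mu}(1+t)(1-d_{\min})\beta^2.$$

The matrix $\mathbf\Phi=[\phi_{ij}]$ and the vector $\mathbf\Psi=(\psi_1,\psi_2)^T$ in Theorem 4.1 of [S] are

$$\mathbf\Phi=\begin{bmatrix}1-t(1+t-t^2)+\xi&(1+t)\frac{\alpha d_{\max}\beta^2}{m\mu}\\ 3Kmd_{\max}\alpha^2\big(\zeta^2+2\beta^2(1-d_{\min})\big)&\frac{1+\tilde\rho}2+3Kd_{\max}\alpha^2(\zeta^2+2\beta^2)\end{bmatrix},$$

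$$\psi_1=\frac{2\alpha}{\mu}(1+t)(1-d_{\min})\delta^2+\frac{\alpha^2d_{\max}\sigma^2}{m},\qquad \psi_2=m\alpha^2d_{\max}(3K\delta^2+\sigma^2).$$

That theorem assumes

$$\alpha<\min\left\{\frac1\mu,\ \frac{g}{2\sqrt3\,d_{\max}\sqrt{(1+\tilde\rho)(\zeta^2+2\beta^2)}},\ \Big(\frac{\mu}{12(\zeta^2+2\beta^2(1-d_{\min}))}\Big)^{1/3}\Big(\frac{g}{2d_{\max}\beta}\Big)^{2/3}\right\}\tag{2}$$

and asserts

$$\rho(\mathbf\Phi)<1,\qquad \nu^{(k)}\le\rho(\mathbf\Phi)^k\nu^{(0)}+\frac{\mathbf\Psi}{1-\rho(\mathbf\Phi)},\qquad \limsup_{k\to\infty}\nu^{(k)}=\frac{\mathbf\Psi}{1-\rho(\mathbf\Phi)}.\tag{3}$$

Section 5 refutes each of these three assertions. From (2) we need only the following consequence of its middle term:

$$24(1+\tilde\rho)\tau^2\le1.\tag{4}$$

The main estimate is the next lemma.

**Lemma 4.1 (Weighted error)** *(Proved in Appendix B.) For $\lambda>0$, define*

$$L_k=mx_k+\lambda y_k,\qquad \eta=\eta(\lambda)=\alpha\beta\Big(\frac{2}{g\min\{1,\lambda\}}+\frac32K\lambda\Big).$$

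*If $\eta\le2$ and $0<c\le1$, then for all $k\ge0$,*

$$L_{k+1}\le\max\Big\{1-t\Big[(2-\eta)d_{\min}-\frac{c\Delta}2\Big],\ \frac{1+\tilde\rho}2\Big\}L_k+\frac{m\psi_1}{c}+\lambda\psi_2.$$

A small weight isolates the average model error, and a large weight isolates the consensus error. These two choices give the two rows of the theorem.

**Theorem 4.1 (Convergence guarantees)** *(Proved in Appendix C.) Assume (4) and $d_{\min}>3/8$. Set*

$$q=\max\Big\{1-\mu\alpha\Big(2d_{\min}-\frac34\Big),\frac{1+\tilde\rho}2\Big\}<1,\qquad \gamma=\min\{1,7\tau\},\qquad \mathbf M=\begin{bmatrix}1&\gamma/m\\ m\gamma&1\end{bmatrix}.$$

*Then $q\le\rho(\mathbf\Phi)$, and for all $k\ge0$,*

$$\nu^{(k)}\le\mathbf M\nu^{(k)}\le\mathbf M\Big(q^k\nu^{(0)}+\frac{\mathbf\Psi}{1-q}\Big),\qquad \limsup_{k\to\infty}\nu^{(k)}\le\frac{\mathbf M\mathbf\Psi}{1-q}.\tag{5}$$

*If $\rho(\mathbf\Phi)<1$, then the hypothesis $d_{\min}>3/8$ is automatic, and (5) also holds with $\rho(\mathbf\Phi)$ in place of $q$.*

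When $\rho(\mathbf\Phi)\ge1$, the gap in (3) has a zero or negative denominator. Theorem 4.1 therefore covers every case in which (3) is meaningful. Apart from reading the limit as an inequality, the only change is the factor $\mathbf M=\mathbf I+O(\alpha)$.

The lemma also applies when devices compute rarely.

**Corollary 4.1** *Let the $d_i\in(0,1]$ be arbitrary, and suppose that $\eta(1)<2$. Put $c=(1-\eta(1)/2)d_{\min}$ and $q'=\max\{1-c\mu\alpha,(1+\tilde\rho)/2\}<1$. Then*

$$mx_k+y_k\le(q')^k(mx_0+y_0)+\frac{m\psi_1/c+\psi_2}{1-q'}.$$

This follows by iterating Lemma 4.1 with $\lambda=1$, since the square bracket there equals $2c-c\Delta/2\ge c$. The condition $\eta(1)<2$ holds whenever $\alpha\beta\le2g/5$. By (12) below, it also holds throughout the range (2) when $d_{\max}>3/8$.

Two supplements complete the comparison with [S]. Neither is used for Theorem 4.1. The first shows that one printed bound needs no factor $\mathbf M$.

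**Proposition 4.1 (Limiting consensus error)** *(Proved in Appendix D.) If (4) holds and $\rho(\mathbf\Phi)<1$, then $\limsup_k y_k\le\psi_2/(1-\rho(\mathbf\Phi))$.*

The second covers the other natural correction of (3), which keeps the matrix in place of its spectral radius.

**Proposition 4.2 (Matrix form)** *(Proved in Appendix E.) If (4) holds and $\rho(\mathbf\Phi)<1$, then $\nu^{(k)}\le\mathbf\Phi^k\nu^{(0)}+(\mathbf I-\mathbf\Phi)^{-1}\mathbf\Psi$.*

## 5 Evaluation on Exact Examples

### 5.1 Setup

Both examples have $m=2$, $r_{12}=1/4$, $b_{12}=1$ and no gradient noise. Thus $\tilde\rho=1/4$.

**Example 1.** Let $F_1(\theta)=\frac12\theta^2+\theta$, $F_2(\theta)=\frac32\theta^2-\theta$, $d_1=d_2=1$ and $0<\alpha\le1/30$. Then $\theta^\star=0$, $\mu=\delta=\zeta=1$ and $\beta=3$, and (2) holds. Moreover,

$$\mathbf\Phi\le\begin{bmatrix}1-\alpha&5\alpha\\10\alpha^2&\frac58+95\alpha^2\end{bmatrix},\qquad \mathbf\Psi=\begin{bmatrix}0\\10\alpha^2\end{bmatrix}.$$

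Both column sums are below one, so $\rho(\mathbf\Phi)<1$. Writing the two models as $u_k\pm w_k$, we have $x_k=u_k^2$, $y_k=2w_k^2$ and

$$u_{k+1}=(1-2\alpha)u_k+\alpha w_k,\qquad w_{k+1}=\alpha u_k+\big(\tfrac12-2\alpha\big)w_k-\alpha.\tag{6}$$

**Example 2.** Let $F_1(a,z)=F_2(a,z)=\frac12(a^2+12z^2)$ and $\alpha=1/2$. Let the SGD indicators be independent with mean $d$. Condition (2) holds for small $d$, because its first term is $1$ and the other two tend to infinity as $d\to0$.

### 5.2 Results and Discussion

**The factor $\mathbf M$ is needed.** In Example 1, define $\mathbf M$ with an arbitrary $\gamma\ge0$. Consider the inequality $\mathbf M\nu^{(1)}\le\mathbf M(\nu^{(0)}+\mathbf h)$, where $\mathbf h$ does not depend on the start. Let $s\to\infty$ in the following two starts.

- For $(u_0,w_0)=(s,4s)$, the first row requires $(1+2\alpha)^2\le1+16\gamma$.
- For $(u_0,w_0)=(s,0)$, the second row requires $\gamma(1-2\alpha)^2+\alpha^2\le\gamma$.

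Each requirement forces $\gamma\ge\alpha/4$. The finite-time bound in (3) has $\gamma=0$, so both of its rows are false. Theorem 4.1 uses $\gamma=28\alpha$ here, which has the optimal order in $\alpha$.

**The printed limit is incorrect.** The linear part of (6) is nonnegative, with row sums below one. The iterates therefore converge to the fixed point $u=-\alpha/(1+3\alpha)$, $w=2u$. Hence $\lim x_k>0=\psi_1$, and the first row of the limit in (3) fails even as an inequality. Also $\lim y_k<8\alpha^2<\psi_2$, so the second row is not an equality. These failures, and those above, persist if $\rho(\mathbf\Phi)$ is replaced by any rate in $[0,1)$.

**Condition (2) alone does not give stability.** Appendix C shows that $\rho(\mathbf\Phi)\ge1$ whenever $d_{\min}\le1/2$. In Example 2 the algorithm itself diverges. The average second coordinate moves from $\bar z$ to $\bar z-3(v_1z_1+v_2z_2)$, whose conditional second moment is

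$$(1-6d)^2\bar z^2+9d(1-d)(z_1^2+z_2^2)\ge(1+6d)\bar z^2.$$

Thus $x_k\to\infty$ whenever $\bar z^{(0)}\ne0$. Some further condition, such as that of Theorem 4.1 or Corollary 4.1, is necessary.

## 6 Conclusion

The constant-step-size guarantee for `DSpodFL` follows from one weighted error inequality. The descent term absorbs the coupling between the two errors, so the rate is bounded by the diagonal of $\mathbf\Phi$ and no eigenvalue has to be computed. The printed bound requires a correction of order $\alpha$, and with that correction it holds with its original constants. We have not optimized the numerical constants $7$ and $3/8$.

## References

[S] *Sporadicity in Decentralized Federated Learning: Theory and Algorithm.* Manuscript.

S. A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

S. A. Alghunaim, H. Cai, and A. H. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

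A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020. arXiv:2003.10422.

E. G. Larsson and N. Michelusi. Unified analysis of decentralized gradient descent: A contraction mapping framework. arXiv:2503.14353, 2025.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

E. Rizk, K. Yuan, and A. H. Sayed. Asynchronous diffusion learning with agent subsampling and local updates. arXiv:2402.05529, 2024.

L. Versini, P. Mangold, and A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

T. Vogels, H. Hendrikx, and M. Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. NeurIPS, 2022. arXiv:2206.03093.

S. Zehtabi, D.-J. Han, R. Parasnis, S. Hosseinalipour, and C. G. Brinton. Decentralized sporadic federated learning: A unified algorithmic framework with convergence guarantees. ICLR, 2025. arXiv:2402.03448.

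X. Zhao and A. H. Sayed. Asynchronous adaptation and learning over networks, Part I: Modeling and stability analysis. arXiv:1312.5434, 2013.

## A Notation

Vector and matrix inequalities are entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For random $m\times n$ matrices, put $\langle X,Y\rangle=\mathbb E\operatorname{tr}(X^TY)$ and $|X|^2=\langle X,X\rangle$. All iterates have finite norm, by induction on (1).

Multiplication by $\mathbf J$ and by $\mathbf Q=\mathbf I-\mathbf J$ gives complementary orthogonal projections. The matrix $\nabla^\star$ has rows $\nabla F_i(\theta^\star)$. These rows sum to zero, and each has norm at most $\delta$.

We use co-coercivity (Nesterov, 2004, Theorem 2.1.5): if $f$ is convex and $\beta$-smooth, then

$$\|\nabla f(a)-\nabla f(b)\|^2\le\beta\,(\nabla f(a)-\nabla f(b))\cdot(a-b).$$

## B Proof of Lemma 4.1

**Step 1: Splitting the update.** Fix $k$, drop the superscripts, and put

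$$Z=\mathbf\Theta-\mathbf 1\theta^\star,\quad U=\mathbf JZ,\quad W=\mathbf QZ,\quad A=\mathbf V(\nabla-\nabla^\star),\quad B=\mathbf V\nabla^\star.$$

Then $|U|^2=mx_k$ and $|W|^2=y_k$. By (1), the next value of $Z$ is $U+\mathbf PW-\alpha(A+B+\mathbf{VE})$.

By Assumption 4.2, both projections of $\mathbf{VE}$ are orthogonal to the other terms, and $|\mathbf{JVE}|^2=\frac1m|\mathbf{VE}|^2\le d_{\max}\sigma^2$. Since $\mathbf{JP}W=0$, we obtain

$$\begin{aligned}mx_{k+1}&\le|U-\alpha\mathbf J(A+B)|^2+\alpha^2d_{\max}\sigma^2,\\ y_{k+1}&\le|\mathbf PW-\alpha\mathbf Q(A+B)|^2+m\alpha^2d_{\max}\sigma^2.\end{aligned}\tag{7}$$

The descent term is $S=\langle Z,A\rangle$. Applying strong convexity and co-coercivity to each row, with $v_i^2=v_i$, gives

$$S\ge\mu d_{\min}(mx_k+y_k),\qquad |\mathbf JA|^2+|\mathbf QA|^2=|A|^2\le\beta S.\tag{8}$$

Because $\mathbf J\nabla^\star=0$, we have $\mathbf JB=-\mathbf J(\mathbf I-\mathbf V)\nabla^\star$ and $\langle U,B\rangle=\langle U,\operatorname{diag}(d_i-d_{\min})\nabla^\star\rangle$. Hence

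$$|B|^2\le md_{\max}\delta^2,\qquad |\mathbf JB|^2\le m(1-d_{\min})\delta^2,\qquad -\langle U,B\rangle\le m\Delta\delta\sqrt{x_k}.\tag{9}$$

**Step 2: Expanding the squares.** In the first line of (7), use (9) together with

$$\langle U,A\rangle=S-\langle W,\mathbf QA\rangle,\qquad |\mathbf J(A+B)|^2\le2|\mathbf JA|^2+2|\mathbf JB|^2,\qquad 2\delta\sqrt{x_k}\le\frac{c\mu}2x_k+\frac{2\delta^2}{c\mu}.$$

The constant terms sum to $\frac{2\alpha}{c\mu}m\Delta\delta^2+2\alpha^2m(1-d_{\min})\delta^2+\alpha^2d_{\max}\sigma^2$. This is at most $m\psi_1/c$, since $\Delta\le1-d_{\min}$ and $c\le1$. Therefore

$$mx_{k+1}\le\Big(1+\frac{c\Delta t}2\Big)mx_k-2\alpha S+2\alpha|W||\mathbf QA|+2\alpha^2|\mathbf JA|^2+\frac{m\psi_1}c.\tag{10}$$

Assumption 4.3 and $\mathbf JW=0$ give $|\mathbf PW|^2\le\tilde\rho|W|^2$. The norm in the second line of (7) is thus at most $\sqrt{\tilde\rho}\,|W|+\alpha|\mathbf QA|+\alpha|B|$. Apply Cauchy–Schwarz with $\frac{2\tilde\rho}{1+\tilde\rho}+\frac2{3K}+\frac1{3K}=1$, and then (9):

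$$y_{k+1}\le\frac{1+\tilde\rho}2y_k+\frac32K\alpha^2|\mathbf QA|^2+\psi_2.\tag{11}$$

**Step 3: Absorbing the coupling.** Let $\ell=\min\{1,\lambda\}$. Add $\lambda$ times (11) to (10), and use

$$2\alpha|W||\mathbf QA|\le\frac{\ell g}2y_k+\frac{2\alpha^2}{\ell g}|\mathbf QA|^2.$$

The total coefficient of $|\mathbf QA|^2$ is $\alpha\eta/\beta$. The coefficient $2\alpha^2$ of $|\mathbf JA|^2$ is no larger, because $\ell g\le1$. By (8), these two terms contribute at most $\eta\alpha S$. Since $\frac g2+\frac{1+\tilde\rho}2=1$, we get

$$L_{k+1}\le\Big(1+\frac{c\Delta t}2\Big)(mx_k+\ell y_k)-(2-\eta)\alpha S+\frac{1+\tilde\rho}2(\lambda-\ell)y_k+\frac{m\psi_1}c+\lambda\psi_2.$$

Finally, (8) gives $\alpha S\ge td_{\min}(mx_k+\ell y_k)$. The lemma follows, because $L_k$ is the sum of the nonnegative terms $mx_k+\ell y_k$ and $(\lambda-\ell)y_k$. ∎

## C Proof of Theorem 4.1

**Step 1: Choosing the weights.** Condition (4) implies

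$$d_{\max}\eta(\lambda)=\tau\Big(\frac2{\min\{1,\lambda\}}+\frac32(1+\tilde\rho)\lambda\Big)\le\frac34\qquad\text{for }\lambda\in\{\gamma,1,1/\gamma\}.\tag{12}$$

For $\lambda=1$, put $s=1+\tilde\rho\in[1,2]$. The square of the left side is at most $(2+\frac32s)^2/(24s)$. This function is convex in $s$ and is below $9/16$ at both endpoints. For $\lambda\ne1$ we have $\gamma=7\tau$, and the left side is at most $5\tau/\gamma=5/7$.

**Step 2: Iterating.** For these weights, (12) and $d_{\min}>3/8$ give $\eta<2$. They also give $\eta d_{\min}\le\frac34(1-\Delta/d_{\max})\le\frac34-\frac\Delta2$. Lemma 4.1 with $c=1$ therefore reads $L_{k+1}\le qL_k+m\psi_1+\lambda\psi_2$, and so

$$mx_k+\lambda y_k\le q^k(mx_0+\lambda y_0)+\frac{m\psi_1+\lambda\psi_2}{1-q}.\tag{13}$$

Divide the case $\lambda=\gamma$ by $m$, and multiply the case $\lambda=1/\gamma$ by $\gamma$. These are the two rows of the finite-time bound in (5). Letting $k\to\infty$ gives the limiting bound.

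**Step 3: Comparing the rates.** The spectral radius of a nonnegative matrix is at least each diagonal entry, since $(\mathbf\Phi^j)_{ii}\ge\phi_{ii}^j$. We have $\phi_{22}\ge(1+\tilde\rho)/2$. From $t-t^2\le1/4$ and $\beta\ge\mu$,

$$\phi_{11}\ge1-\tfrac54t+2t(1-d_{\min})=1-t\big(2d_{\min}-\tfrac34\big).$$

Thus $q\le\rho(\mathbf\Phi)$. If $d_{\min}\le1/2$, then $\xi\ge t(1+t)$ and $\phi_{11}\ge1$. Hence $\rho(\mathbf\Phi)<1$ forces $d_{\min}>1/2$. The last assertion follows because the bounds in (5) are nondecreasing in $q\in[0,1)$. ∎

## D Proof of Proposition 4.1

By Appendix C, we have $d_{\min}>1/2$ and $p:=1-\rho(\mathbf\Phi)\le1-q$. Insert $|\mathbf QA|^2\le d_{\max}\beta^2(mx_k+y_k)$ into (11), and use (13) with $\lambda=1$. This gives

$$\limsup_k y_k\le\frac{2\psi_2}g+\omega\,\frac{m\psi_1+\psi_2}{p},\qquad \omega:=\frac{3K\alpha^2\beta^2d_{\max}}g\le\frac1{8d_{\max}}\le\frac14.$$

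Comparing the coefficients of $\delta^2$ and of $\sigma^2$ shows that $\omega m\psi_1\le(\xi/g+\omega/m)\psi_2$. Since $m\ge2$,

$$p\limsup_k y_k\le\Big(\frac{2p+\xi}g+\frac38\Big)\psi_2.$$

Now $p\le1-q\le t(2d_{\max}-\frac34)$ and $p+\xi\le1-\phi_{11}+\xi\le\frac54t$. Adding these and using (4), we find

$$2p+\xi\le t\big(2d_{\max}+\tfrac12\big)\le3td_{\max}\le3g\tau\le\tfrac58g.$$

Hence $p\limsup_k y_k\le\psi_2$. ∎

## E Proof of Proposition 4.2

It suffices to prove $\nu^{(k+1)}\le\mathbf\Phi\nu^{(k)}+\mathbf\Psi$ and iterate. The first row follows the argument in Appendix F of [S]. The second replaces its Appendix G with a shorter estimate. Let $C$ have rows $\nabla F_i(\bar\theta)$, so that $|\mathbf V(\nabla-C)|^2\le d_{\max}\beta^2y_k$.

**First row.** Condition (4) and $d_{\min}>1/2$ give $\alpha<1/\beta$. For $\alpha\le2/(\mu+\beta)$, a gradient step on $F$ multiplies the distance to $\theta^\star$ by at most $1-\mu\alpha$ (Larsson & Michelusi, 2025, eq. (31)). Thus $|U-\alpha\mathbf JC|\le(1-t)|U|$.

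The two terms of $\mathbf V\nabla-C=\mathbf V(\nabla-C)-(\mathbf I-\mathbf V)C$ occupy disjoint rows, so

$$|\mathbf V\nabla-C|^2\le d_{\max}\beta^2y_k+2m(1-d_{\min})(\beta^2x_k+\delta^2).$$

In (7), apply $|X+Y|^2\le(1+t)|X|^2+(1+1/t)|Y|^2$ with $X=U-\alpha\mathbf JC$ and $Y=-\alpha\mathbf J(\mathbf V\nabla-C)$. This gives the first row.

**Second row.** Write $\mathbf V\nabla=\mathbf V(\nabla-C)+\mathbf{VQ}C+\mathbf{VJ}C$. Let $\bar v$ be the average of the $v_i$. Then $\|\mathbf{QV1}\|^2=m\bar v(1-\bar v)$, whose mean given $\mathcal F_k$ is at most $md_{\max}(1-d_{\min})$ by concavity. Assumption 4.1 and the triangle inequality give

$$|\mathbf{QV}\nabla|\le\sqrt{d_{\max}}\Big(\beta\sqrt{y_k}+\delta\sqrt m+\zeta\sqrt{mx_k}+\beta\sqrt{m(1-d_{\min})x_k}\Big).$$

Cauchy–Schwarz with weights $\frac16,\frac13,\frac13,\frac16$ yields

$$|\mathbf{QV}\nabla|^2\le3d_{\max}\Big(2\beta^2y_k+m\delta^2+m\big(\zeta^2+2\beta^2(1-d_{\min})\big)x_k\Big).$$

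As in (11), we have $|\mathbf PW-\alpha\mathbf{QV}\nabla|^2\le\frac{1+\tilde\rho}2y_k+K\alpha^2|\mathbf{QV}\nabla|^2$. Substituting into (7) gives the second row. ∎
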